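# LOSS OF DIRECTIONAL SPARSITY IN OPTIMAL NULL CONTROL OF SEMILINEAR PARABOLIC EQUATIONS WITH ANALYTIC DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimal control problems for semilinear parabolic equations with a prescribed final state. The objective contains a Tikhonov term and the directional sparsity term $\|u\|_{L^1(\Omega;L^2(0,T))}$. The control may act on the whole domain and is not subject to bounds. The diffusion coefficients are symmetric, independent of time and merely measurable, while the nonlinearity and the running cost are analytic in time and state. We prove that a bounded optimal state never enters an open set on which the optimal control and the final state vanish. Hence, for an initial state of full support, every locally optimal null control has full spatial support, however large the sparsity parameter is. The same holds for global minimizers when the sparsity term is replaced by the measure of the active set. The result fails for costs that are only $C^\infty$ in time.

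## 1. Introduction

This paper asks whether directional sparsity can locate actuators when the final state has to be reached exactly. We consider the problem

$$(\mathrm P)\quad\begin{cases}\text{Minimize}\quad J(u)=\displaystyle\int_{\Omega_T}L(x,t,y_u)\,dx\,dt+\frac\nu2\int_{\Omega_T}u^2\,dx\,dt+\mu\,j_3(u)\\ \text{subject to}\quad y_u(T)=y_T,\end{cases}$$

where $\Omega_T=\Omega\times(0,T)$, $\nu>0$, $\mu>0$ and

$$j_3(u)=\int_\Omega\|u(x)\|_{L^2(0,T)}\,dx .$$

The state $y_u$ solves

$$\begin{cases}\partial_ty+Ay+a(x,t,y)=u&\text{in }\Omega_T,\\ y=0&\text{on }\Sigma_T=\Gamma\times(0,T),\\ y(0)=y_0&\text{in }\Omega,\end{cases}\tag{1.1}$$

with $Ay=-\sum_{i,j}\partial_{x_j}[a_{ij}(x)\partial_{x_i}y]$ and $a(x,t,0)=0$.

Sparsity terms were proposed for the placement of control devices by Stadler [21]. The functional $j_3$ was introduced in [10] to obtain devices that do not move, and it was extended to measures in [12]. Casas, Herzog and Wachsmuth [3] analyzed it for semilinear equations, together with the norms $j_1$ of $L^1(\Omega_T)$ and $j_2$ of $L^2(0,T;L^1(\Omega))$. Error estimates and sharper second-order conditions followed in [4] and [2].

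In these works the final state is free. An optimal control then vanishes wherever the $L^2(0,T)$ norm of the adjoint state is less than $\mu$, and its support can be reduced by increasing $\mu$; see ([3], Cor. 3.9 and Rem. 3.10). Sparse controls are also obtained for approximate controllability [5]. Since the heat equation can be driven to zero from any small ball [14], one would expect (P) with $y_T=0$ to select a small actuator as well.

We show that it does not. Assume that the $a_{ij}$ are symmetric, bounded and elliptic, that $a$ and $\partial_yL$ are analytic in $(t,y)$ uniformly in $x$, and that $y_0$ and $Ay_T$ are bounded. Our main result, Theorem 5.1, states that every local solution $\bar u$ with bounded state $\bar y$ satisfies

$$\operatorname{supp}_x\bar y=\operatorname{supp}_x\bar u\ \cup\ \operatorname{supp}y_T,\tag{1.2}$$

where $\operatorname{supp}_x$ denotes the spatial support. Thus an optimal null control never relies on diffusion to act at a distance. If $y_T=0$ and $\operatorname{supp}y_0=\bar\Omega$, then $\operatorname{supp}_x\bar u=\bar\Omega$ for every $\mu$. This covers, for instance, $a(y)=y^3-y$ and $L=\frac12(y-y_d(x))^2$ with bounded $y_d$, for which we also prove that global solutions exist.

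The phenomenon is not caused by the convexity of $j_3$. For $y_T=0$ it persists for global solutions when $j_3$ is replaced by the quantity it stands for, the measure of the active set (Theorem 6.2).

Actuator and sensor design has mostly been studied for linear equations. Münch and Periago [17] relaxed the optimal support problem for null controls of the one-dimensional heat equation and studied it numerically. Privat, Trélat and Zuazua [18, 19] obtained optimal sets for randomized criteria. We refer to [15] for large-time asymptotics and to [1] for infinite-horizon problems. The closest earlier result in spirit is due to Micu and Zuazua [16]. For boundary control of the one-dimensional heat equation, they showed that the adjoint datum of the minimal norm null control lies in no Sobolev space, for a dense set of initial states. Their argument is spectral and does not apply to (1.1). We know of no published result like (1.2).

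The proof starts from the relation $\bar u=-m(x)\bar\varphi$ between the control and the adjoint state. The factor $m$ does not depend on time, a feature of $j_3$ that $j_1$ and $j_2$ do not share. It allows us to continue $\bar y$ to a complex time region that is tangent to the vertical line through $T$. On an inactive open set where $y_T=0$, the state decays like $e^{-c/(T-t)}$. We show that $c$ can always be doubled, and the tangency then forces the state to vanish there. The initial decay comes from Gevrey regularity, proved by the classical method of majorants; compare [8]. The doubling uses a heat-to-wave transform of the kind found in [11, 7] and a continuation argument inspired by Zerner's theorem [23].

Section 2 collects the assumptions and some known estimates. In Section 3 we derive the optimality system and prove existence. Section 4 contains the continuation to complex times, and Section 5 the proof of (1.2). Consequences and counterexamples are given in Section 6.

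Unlike [3], we impose no control bounds and do not treat $\nu=0$. Also, (1.2) concerns closed supports and does not say that $\bar u$ is active almost everywhere. We return to these points at the end of the paper.

## 2. Assumptions and preliminary results

Let $\Omega\subset\mathbb R^n$, $1\le n\le3$, be a bounded connected open set with Lipschitz boundary $\Gamma$. We write $\|\cdot\|_q$ for the norm of $L^q(\Omega)$, $\|u(x)\|$ for $\|u(x,\cdot)\|_{L^2(0,T)}$, and $a_y$, $L_y$ for partial derivatives. The active set of $u$ is $\Omega_u=\{x:\|u(x)\|\ne0\}$. The spatial support $\operatorname{supp}_xu$ is the smallest closed set $K\subset\bar\Omega$ such that $u=0$ a.e. in $(\Omega\setminus K)\times(0,T)$.

Assumptions 1–3 hold throughout.

**Assumption 1.** We have $a_{ij}=a_{ji}\in L^\infty(\Omega)$, and $\sum a_{ij}(x)\xi_i\xi_j\ge\Lambda|\xi|^2$ for some $\Lambda>0$, a.a. $x$ and all $\xi\in\mathbb R^n$.

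**Assumption 2.** The Carathéodory functions $a,L:\Omega_T\times\mathbb R\to\mathbb R$ are $C^1$ in $y$, with $a(x,t,0)=0$ and $L(\cdot,\cdot,0)\in L^1(\Omega_T)$. For every $M>0$, $a_y$ and $L_y$ are bounded on $\Omega_T\times[-M,M]$. For every $M>0$ and $t_0\in(0,T)$ there is $\delta>0$ such that, for a.a. $x$, the functions $a(x,\cdot,\cdot)$ and $L_y(x,\cdot,\cdot)$ extend holomorphically to

$$\{(t,y)\in\mathbb C^2:\operatorname{dist}(t,[t_0,T])<\delta,\ \operatorname{dist}(y,[-M,M])<\delta\},$$

with a bound independent of $x$.

**Assumption 3.** We have $\nu,\mu>0$, $y_0\in L^\infty(\Omega)$, $y_T\in H_0^1(\Omega)$ and $Ay_T\in L^\infty(\Omega)$.

The next assumption is used only in Theorem 3.3 and Corollary 6.1.

**Assumption 4.** For some $C>0$ we have $-C\le a_y\le C(1+y^2)$, $L\ge0$ and $|L_y|\le C(1+|y|)$.

Let $W(0,T)=L^2(0,T;H_0^1(\Omega))\cap H^1(0,T;H^{-1}(\Omega))$. The feasible set $\mathcal U$ consists of all $u\in L^2(\Omega_T)$ for which (1.1) has a solution $y_u\in W(0,T)\cap L^\infty(\Omega_T)$ with $y_u(T)=y_T$. It is not empty, since $(1-t/T)e^{-tA}y_0+(t/T)y_T$ is the state of a bounded control.

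We call $\bar u\in\mathcal U$ a *local solution* if $J(\bar u)\le J(u)$ for all $u\in\mathcal U$ with $\|u-\bar u\|_{L^\infty(\Omega_T)}$ small enough. This includes local solutions in the sense of $L^2(\Omega_T)$ or of $L^\infty(\Omega;L^2(0,T))$.

The Dirichlet realization of $A$ is self-adjoint. It has eigenvalues $\lambda_j>0$ and an orthonormal basis of bounded eigenfunctions $e_j$. We put $(Sf)(t)=\int_0^te^{-(t-\sigma)A}f(\sigma)\,d\sigma$. Three known results will be used repeatedly.

First, the kernel $K_z$ of $e^{-zA}$ satisfies

$$|K_z(x,\xi)|\le C(\operatorname{Re}z)^{-n/2}\exp\big(-c|x-\xi|^2\operatorname{Re}(1/z)\big),\qquad\operatorname{Re}z>0;\tag{2.1}$$

see ([6], Cor. 3.2.8 and Thm. 3.4.8). Hence $e^{-zA}$ is holomorphic with values in the bounded operators on $L^\infty(\Omega)$. Integration and Cauchy's formula give, for $0<t\le2T$ and $1\le q\le q'\le\infty$,

$$\|e^{-zA}\|_{L^\infty\to L^\infty}\le C(|z|/\operatorname{Re}z)^3,\tag{2.2}$$

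$$|\partial_tK_t(x,\xi)|\le C(t+|x-\xi|^2)^{-1-n/2},\tag{2.3}$$

$$\|e^{-tA}\|_{L^q\to L^{q'}}+t\|Ae^{-tA}\|_{L^q\to L^{q'}}\le Ct^{-\frac32(\frac1q-\frac1{q'})}.\tag{2.4}$$

Second, the operators $\operatorname{Cos}(t)=\cos(t\sqrt A)$ and $\operatorname{Sin}(t)=A^{-1/2}\sin(t\sqrt A)$ have a finite speed of propagation $c_A$; see [20]. That is, for $f\in L^2(\Omega)$,

$$f=0\text{ in }B_R(x_0)\subset\Omega\ \Longrightarrow\ \operatorname{Cos}(t)f=\operatorname{Sin}(t)f=0\text{ in }B_{R-c_A|t|}(x_0).\tag{2.5}$$

Third, let $Q_\varrho=Q_\varrho(x,t)=B_\varrho(x)\times(t-\varrho^2,t+\varrho^2)$, with $B_\varrho(x)\subset\Omega$ and $\varrho\le1$. If $v$ is a weak solution of $\partial_tv+Av+bv=f$ in $Q_\varrho$ and $b$ is bounded, then

$$\|v\|_{L^\infty(Q_{\varrho/2})}\le C\big(\varrho^{-(n+2)/2}\|v\|_{L^2(Q_{3\varrho/4})}+\varrho^2\|f\|_{L^\infty(Q_\varrho)}\big),\tag{2.6}$$

where $C$ depends only on $A$ and on the bound for $b$; see ([13], Chap. III, §8).

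**Lemma 2.1.** *Let $v$ be a weak solution of $\partial_tv+Av=f$ in $Q_\varrho$ with $f\in L^2(Q_\varrho)$. Then $\partial_tv\in L^2_{\rm loc}(Q_\varrho)$. If $v$, $f$ and $\partial_tf$ are bounded, then*

$$\|\partial_tv\|_{L^\infty(Q_{\varrho/2})}\le C\big(\varrho^{-2}\|v\|_{L^\infty(Q_\varrho)}+\|f\|_{L^\infty(Q_\varrho)}+\varrho^2\|\partial_tf\|_{L^\infty(Q_\varrho)}\big).\tag{2.7}$$

*Proof.* By scaling and mollification in time, we may assume that $\varrho=1$ and that $v$ is smooth in $t$. Testing with $\chi^2v$, for a cutoff function $\chi$, bounds $\nabla v$ in $L^2_{\rm loc}$. Next we test with $\chi^2\partial_tv$. By symmetry,

$$2\sum a_{ij}\,\partial_{x_i}v\,\partial_{x_j}\partial_tv=\partial_t\sum a_{ij}\,\partial_{x_i}v\,\partial_{x_j}v.$$

An integration by parts in $t$ therefore gives $\|\chi\partial_tv\|_{L^2}\le C_\chi(\|v\|_{L^2(Q_1)}+\|f\|_{L^2(Q_1)})$. It remains to apply (2.6) to $\partial_tv$. □

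## 3. First-order optimality conditions

In Sections 3–5, $\bar u$ denotes a local solution of (P) and $\bar y$ its state. We use the remaining time $s=T-t$ and write $\eta(s)=\bar y(T-s)$. The function $a(\cdot,T-s,\eta(s))$ is abbreviated by $a[s]$, and likewise for $a_y$ and $L_y$.

**Theorem 3.1.** *There exist $\bar\varphi\in L^2(\Omega_T)$ and a measurable function $m:\Omega\to[0,1/\nu]$ such that*

$$\bar u(x,t)=-m(x)\bar\varphi(x,t),\qquad\|\bar\varphi(x)+\nu\bar u(x)\|\le\mu\quad\text{a.e.}\tag{3.1}$$

*The function $p(s)=\bar\varphi(T-s)$ solves the adjoint equation $p'+Ap=L_y[s]-a_y[s]p$ in the sense that $p=P+\pi$, where*

$$P(s)=\sum_jb_je^{-\lambda_js}e_j,\qquad\pi=S\big(L_y[\cdot]-a_y[\cdot]p\big)\tag{3.2}$$

*for some real numbers $b_j$. Moreover,*

$$\|P(s)\|_\infty\le Cs^{-1/2},\qquad\|\pi(s)\|_\infty\le C,\qquad0<s\le T.\tag{3.3}$$

*Proof.* *Step I. Construction of $\bar\varphi$.* The control cost is $\mathcal G(u)=\int_\Omega g(\|u(x)\|)\,dx$ with $g(r)=\frac\nu2r^2+\mu r$. We use only that

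$$g\in C^1[0,\infty)\text{ is convex},\qquad g(0)=0,\qquad\nu r\le g'(r)\le\nu r+\mu.\tag{3.4}$$

Let $Z$ be the span of the functions $\chi(t)e_j(x)$ with $\chi\in C_c^\infty(0,T)$, and set $\mathcal Dz=\partial_tz+Az+a_y(x,t,\bar y)z$. For $z\in Z$, the function $\bar y+\rho z$ is the state of

$$u_\rho=\bar u+\rho(\partial_tz+Az)+a(x,t,\bar y+\rho z)-a(x,t,\bar y)\in\mathcal U.$$

As $\rho\searrow0$, we have $u_\rho-\bar u\to0$ uniformly and $(u_\rho-\bar u)/\rho\to\mathcal Dz$ in $L^2(\Omega_T)$. Since $\mathcal G$ is convex and locally Lipschitz on $L^2(\Omega_T)$, optimality yields

$$-\int_{\Omega_T}L_y(x,t,\bar y)z\le\mathcal G'(\bar u;\mathcal Dz)\qquad\forall z\in Z.$$

Applying this to $\pm z$ shows that the left side is a linear functional of $\mathcal Dz$. The Hahn–Banach theorem extends it to an element $-\bar\varphi\in\partial\mathcal G(\bar u)\subset L^2(\Omega_T)$. Thus

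$$\int_{\Omega_T}\bar\varphi\,\mathcal Dz=\int_{\Omega_T}L_y(x,t,\bar y)z\qquad\forall z\in Z.\tag{3.5}$$

The subgradient inequality localizes in $x$. With $r=\|\bar u(x)\|$, it gives $-\bar\varphi(x)=g'(r)\bar u(x)/r$ if $r>0$, and $\|\bar\varphi(x)\|\le g'(0)$ if $r=0$; compare ([3], Prop. 3.8). We set $m=r/g'(r)$ in the first case and $m=0$ in the second. Then (3.1) follows from (3.4).

*Step II. An estimate in $L^4(\Omega)$.* In this step the boundedness of $\bar y$ is used only through

$$a_y[\cdot]\in L^\infty(0,T;L^3(\Omega)),\qquad a[\cdot],\ L_y[\cdot]\in L^\infty(0,T;L^2(\Omega)).\tag{3.6}$$

The function $N=L_y[\cdot]-a_y[\cdot]p$ belongs to $L^2(0,T;L^{6/5}(\Omega))\subset L^2(0,T;H^{-1}(\Omega))$. Hence $\pi=SN\in W(0,T)$. By (3.5), $P=p-\pi$ has the form (3.2), and this series defines $P$ for all $\operatorname{Re}s>0$. The function $\|P(s)\|_2$ is nonincreasing and square integrable, so $\|P(s)\|_2\le Cs^{-1/2}$. Consequently $\|N(s)\|_{6/5}\le Cs^{-1/2}$, and (2.4) gives

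$$\|\pi(s)\|_4\le C\int_0^s(s-\sigma)^{-7/8}\sigma^{-1/2}d\sigma\le Cs^{-3/8}.$$

Put $\ell(s)=p(s)+\nu\bar u(T-s)$. The terminal constraint reads

$$\nu y_T=\nu e^{-TA}y_0-\int_0^TP(2\sigma)\,d\sigma+\int_0^Te^{-\sigma A}\big(\ell(\sigma)-\pi(\sigma)-\nu a[\sigma]\big)d\sigma.$$

Applying $2Ae^{-sA}$, we obtain

$$\begin{aligned}P(s)={}&P(s+2T)+2\nu Ae^{-(s+T)A}y_0-2\nu e^{-sA}Ay_T\\&+2\int_0^TAe^{-(s+\sigma)A}\big(\ell(\sigma)-\pi(\sigma)-\nu a[\sigma]\big)d\sigma.\end{aligned}\tag{3.7}$$

The first three terms on the right are bounded in $L^\infty(\Omega)$. For the term with $\ell$ we use (2.3), (3.1) and the Cauchy–Schwarz inequality in $\sigma$:

$$\Big\|\int_0^TAe^{-(s+\sigma)A}\ell(\sigma)\,d\sigma\Big\|_\infty\le C\mu\int_{\mathbb R^n}(s+|\xi|^2)^{-(n+1)/2}d\xi\le Cs^{-1/2}.\tag{3.8}$$

By (2.4), the $L^4(\Omega)$ norm of the remaining terms is at most

$$C\int_0^T\big[(s+\sigma)^{-1}\sigma^{-3/8}+(s+\sigma)^{-11/8}\big]d\sigma\le Cs^{-3/8}.$$

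Therefore

$$\|p(s)\|_4\le Cs^{-1/2}.\tag{3.9}$$

*Step III. Proof of (3.3).* Since $\bar y$ is bounded, (3.9) gives $\|N(s)\|_4\le Cs^{-1/2}$. Thus $\|\pi(s)\|_\infty\le C\int_0^s(s-\sigma)^{-3/8}\sigma^{-1/2}d\sigma\le C$. The terms with $\pi$ and $a$ in (3.7) are now $O(1+|\log s|)$ in $L^\infty(\Omega)$, and (3.8) completes the proof. □

**Remark 3.2.** Sections 4 and 5 use optimality only through Theorem 3.1. Their results therefore hold for every control cost $\int_\Omega g(\|u(x)\|)\,dx$ such that $g$ satisfies (3.4) for some $\nu,\mu>0$.

**Theorem 3.3.** *Under Assumptions 1–4, problem* (P) *has a global solution in $\mathcal U$.*

*Proof.* Since $a_y\ge-C$, comparison with the linear equation gives the a priori bound

$$|y_u|\le e^{CT}\big(\|y_0\|_\infty+S|u|\big).\tag{3.10}$$

The operator $S$ maps $L^2(\Omega_T)$ boundedly into $L^\infty(0,T;H_0^1(\Omega))\subset L^\infty(0,T;L^6(\Omega))$. Hence $a(x,t,y_u)$ is bounded in $L^\infty(0,T;L^2(\Omega))$, and $y_u$ in $W(0,T)$, in terms of $\|u\|_{L^2(\Omega_T)}$. By approximation and monotonicity, every $u\in L^2(\Omega_T)$ has a unique state in $W(0,T)\cap L^\infty(0,T;L^6(\Omega))$. Weak convergence of controls implies convergence of the states, weakly in $W(0,T)$ and strongly in $L^2(\Omega_T)$. The direct method then gives a minimizer $\bar u$ of $J$ over all $u\in L^2(\Omega_T)$ with $y_u(T)=y_T$.

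It remains to show that the state of any such minimizer is bounded. Step I above applies, because the controls $u_\rho$ belong to this larger class and Assumption 4 justifies differentiation with respect to $\rho$. Step II applies because (3.6) holds. By (3.1) and (3.9),

$$\|(S|\bar u|)(t)\|_\infty\le C\int_0^t(t-\sigma)^{-3/8}(T-\sigma)^{-1/2}d\sigma\le C,$$

and (3.10) shows that $\bar u\in\mathcal U$. □

## 4. Analyticity of the optimal state in time

For $0<\tau<1$ we define

$$\mathcal R_\tau=\{s\in\mathbb C:\operatorname{Re}s>|s|^{17/16},\ |\operatorname{Im}s|<\tau-\operatorname{Re}s\}.$$

This open convex set lies in the disc $|s|<\tau$ and meets the real axis in $(0,\tau)$. Its boundary is tangent to the imaginary axis at $0$.

**Theorem 4.1.** *The function $\eta:(0,T)\to L^\infty(\Omega)$ is real analytic. For all small $\tau$, its restriction to $(0,\tau)$ extends to a bounded holomorphic function $\mathcal R_\tau\to L^\infty(\Omega;\mathbb C)$.*

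*Proof.* Fix $t_0\in(0,T)$, and take $\delta$ from Assumption 2 with $M\ge\|\bar y\|_{L^\infty(\Omega_T)}$. For $|\arg z|\le\pi/4$ and $\sigma>0$, (2.2) and Cauchy's formula give

$$\|(e^{-zA}-I)e^{-\sigma A}\|_{L^\infty\to L^\infty}\le C\min\{1,|z|/\sigma\}\le C(|z|/\sigma)^{1/4}.$$

We have $\bar y(t)=e^{-tA}y_0+\int_0^te^{-\sigma A}f(t-\sigma)\,d\sigma$ with $f=\bar u-a(x,t,\bar y)$. Theorem 3.1 gives $\|f(t-\sigma)\|_\infty\le C\sigma^{-1/2}$. Hence, for $t,t'\in[t_0,T]$ and $|\arg z|\le\pi/4$,

$$\|(e^{-zA}-I)\bar y(t)\|_\infty\le C|z|^{1/4},\qquad\|\bar y(t')-\bar y(t)\|_\infty\le C|t'-t|^{1/4}.\tag{4.1}$$

Let $\tau\le\delta/2$, $s_0\ge0$ and $s_1=s_0+\tau\le T-t_0$. The constants below do not depend on $s_0$ or $\tau$. Set $P_0(s)=P(s_0+s)+e^{-sA}\pi(s_0)$. For real $s$ we have $\|P_0(s)\|_\infty\le Cs^{-1/2}$. For $s\in\mathcal R_\tau$ we write $P_0(s)=e^{-(s-\operatorname{Re}s/2)A}P_0(\operatorname{Re}s/2)$ and deduce from (2.2) that

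$$\|P_0(s)\|_\infty\le C|s|^{-3/16}|s|^{-17/32}\le C|s|^{-3/4}.\tag{4.2}$$

Consider the set of pairs $(\zeta,\psi)$ of holomorphic functions $\mathcal R_\tau\to L^\infty(\Omega;\mathbb C)$ satisfying

$$\|\zeta(s)-\eta(s_1)\|_\infty\le\delta/2,\qquad\|\psi(s)\|_\infty\le1.\tag{4.3}$$

It is complete in the supremum norm. With $t_\sigma=T-s_0-\sigma$, define

$$\zeta^*(s)=e^{-(\tau-s)A}\eta(s_1)-\int_s^\tau e^{-(\sigma-s)A}\big[a(\cdot,t_\sigma,\zeta(\sigma))+m\,(P_0+\psi)(\sigma)\big]d\sigma,$$

$$\psi^*(s)=\int_0^se^{-(s-\sigma)A}\big[L_y(\cdot,t_\sigma,\zeta(\sigma))-a_y(\cdot,t_\sigma,\zeta(\sigma))(P_0+\psi)(\sigma)\big]d\sigma.$$

The integrals are taken along straight segments, whose interiors lie in $\mathcal R_\tau$. By Assumption 2, the superposition operators are holomorphic, bounded and Lipschitz in $L^\infty(\Omega;\mathbb C)$ on the set (4.3). Parametrizing the segments by $(0,1)$ shows that $\zeta^*$ and $\psi^*$ are holomorphic.

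On the first segment $|\arg(\sigma-s)|\le\pi/4$, so the semigroup is uniformly bounded. Moreover $\int|\sigma|^{-3/4}|d\sigma|\le\sqrt2\int_0^\tau r^{-3/4}dr$ there. On the second segment, the semigroup has norm at most $C|s|^{-3/16}$. Thus (4.1) and (4.2) give

$$\|\zeta^*(s)-\eta(s_1)\|_\infty\le C\tau^{1/4},\qquad\|\psi^*(s)\|_\infty\le C|s|^{1/4-3/16}\le C\tau^{1/16}.$$

The same estimates show that $(\zeta,\psi)\mapsto(\zeta^*,\psi^*)$ has Lipschitz constant at most $C\tau^{1/16}$. For small $\tau$ it has a fixed point.

The map is also a contraction on the measurable pairs on $\Omega\times(0,\tau)$ that satisfy (4.3). For small $\tau$, the pair $(\eta(s_0+\cdot),\,p(s_0+\cdot)-P_0)$ is in this class by (4.1), (3.2) and (3.3). It is a fixed point by (1.1), (3.1) and (3.2). Hence it is the restriction of the holomorphic fixed point.

The choice $s_0=0$ proves the second assertion. Varying $s_0$ and $t_0$ proves the first. □

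## 5. The support of the optimal control

**Theorem 5.1.** *Let Assumptions 1–3 hold, and let $\bar u\in\mathcal U$ be a local solution of* (P). *Let $D\subset\Omega$ be an open set such that $\bar u=0$ a.e. in $D\times(0,T)$ and $y_T=0$ a.e. in $D$. Then $\bar y=0$ in $D\times[0,T]$. Consequently, (1.2) holds.*

*In particular, if $y_T=0$ and $\operatorname{supp}y_0=\bar\Omega$, then $\Omega_{\bar u}$ meets every ball in $\Omega$ in a set of positive measure.*

The condition $\operatorname{supp}y_0=\bar\Omega$ holds on an open dense subset of $L^\infty(\Omega)$, namely whenever $\operatorname{ess\,inf}|y_0|>0$.

The proof needs three lemmas. The first provides an initial rate of decay.

**Lemma 5.2.** *In the situation of Theorem 5.1, for every $x_0\in D$ there are a ball $B_0\subset D$ centered at $x_0$ and $c>0$ such that $\|\eta(s)\|_{L^\infty(B_0)}=O(e^{-c/s})$ as $s\searrow0$.*

*Proof.* Extend $a$ analytically past $T$; the identity $a(x,t,0)=0$ persists. Let $y$ be $\bar y$ extended by zero for $t>T$. Since $\bar y(T)=0$ in $D$, the function $y$ is a bounded weak solution of

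$$\partial_ty+Ay=-F,\qquad F=a(x,t,y),$$

in $Q_{2R}(x_0,T)$ for all small $R\le1/2$. By Assumption 2 there are $C_a,\delta_1>0$, independent of $R$, such that $|\partial_t^i\partial_y^la|\le C_a\,i!\,l!\,\delta_1^{-i-l}$ along $y$.

All derivatives $\partial_t^ky$ are locally bounded weak solutions of the differentiated equations. Indeed, suppose this holds up to order $k$. Lemma 2.1 gives $\partial_t^{k+1}y\in L^2_{\rm loc}$, and $\partial_t^{k+1}F-a_y\partial_t^{k+1}y$ is locally bounded. The local energy estimate and (2.6) then give the claim for order $k+1$.

On $Q_R(x_0,T)$ put $d(x,t)=R-\max\{|x-x_0|,|t-T|^{1/2}\}$, and define the finite numbers

$$Y_k=\operatorname{ess\,sup}d^{2k}|\partial_t^ky|,\qquad F_k=\operatorname{ess\,sup}d^{2k}|\partial_t^kF|.$$

We apply (2.7) to $\partial_t^ky$ on $Q_\varrho(x,t)$ with $\varrho=d(x,t)/(k+2)$. On this cylinder $|d-d(x,t)|\le\varrho$, so $d^{2k}$ and $d^{2k+2}$ vary by factors bounded independently of $k$. Hence

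$$Y_{k+1}\le C_1\big((k+1)^2Y_k+R^2F_k+R^2F_{k+1}\big),$$

with $C_1$ independent of $k$ and $R$. Fix $K\ge1$, and for $z\ge0$ let

$$\mathcal Y(z)=\sum_{k=1}^K\frac{Y_kz^k}{(k!)^2},\qquad\mathcal F(z)=\sum_{k=1}^K\frac{F_kz^k}{(k!)^2}.$$

Summation gives

$$\mathcal Y\le C_1z\,(Y_0+F_0+\mathcal Y+\mathcal F)+C_1R^2\mathcal F.\tag{5.1}$$

The chain rule yields

$$\frac{|\partial_t^kF|}{k!}\le C_a\sum_{i,l\ge0}\delta_1^{-i-l}\sum_{\substack{k_1+\dots+k_l=k-i\\k_j\ge1}}\ \prod_{j=1}^l\frac{|\partial_t^{k_j}y|}{k_j!}.$$

We multiply by $d^{2k}z^k/k!$ and use $d\le1$ and $k!\ge\prod k_j!$. As long as $z\le\delta_1/2$ and $\mathcal Y(z)\le\delta_1/2$, we obtain

$$\mathcal F\le C_a\Big[\frac1{(1-z/\delta_1)(1-\mathcal Y/\delta_1)}-1\Big]\le\frac{4C_a}{\delta_1}(z+\mathcal Y).\tag{5.2}$$

Choose $R$ so that $4C_1C_aR^2/\delta_1\le1/2$. Under the same two conditions, (5.1) and (5.2) imply $\mathcal Y(z)\le C_2z$, with $C_2\ge1$ independent of $K$. Since $\mathcal Y$ is continuous and $\mathcal Y(0)=0$, it follows that $\mathcal Y(\delta_1/(4C_2))\le\delta_1/2$ for every $K$.

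Thus $|\partial_t^ky|\le C^{k+1}(k!)^2$ in $Q_{R/2}(x_0,T)$. All these derivatives vanish for $t\ge T$. Taylor's formula gives $|y(x,T-s)|\le C(Cks)^k$ for $x\in B_{R/2}(x_0)$ and small $s$. We conclude by taking $k=\lfloor1/(eCs)\rfloor$. □

Next we express the rate of decay through a transform. For a function $f$ with values in a complex Banach space, let

$$(\mathcal Tf)(\sigma)=\int_0^{\tau/2}s^{-1/2}e^{-\sigma/s}f(s)\,ds.$$

**Lemma 5.3.** *Let $f$ be bounded and holomorphic on $\mathcal R_\tau$. Then $\mathcal Tf$ extends holomorphically from $\operatorname{Re}\sigma>0$ to $\mathbb C\setminus(-\infty,0]$. If it extends to $\mathbb C\setminus(-\infty,-c]$ for some $c>0$, then $\|f(s)\|=O(e^{-c'/s})$ as $s\searrow0$ for every $c'<c$.*

*Proof.* Given $\vartheta<\pi/2$, take $\xi_0$ so large that

$$G(\xi)=(\xi_0+\xi)^{-3/2}f\big(1/(\xi_0+\xi)\big)$$

is bounded and holomorphic for $|\arg\xi|\le\vartheta$. The substitution $1/s=\xi_0+\xi$ shows that $\mathcal Tf(\sigma)-e^{-\sigma\xi_0}\hat G(\sigma)$ is entire, where $\hat G$ is the Laplace transform of $G$. Rotating the ray of integration extends $\hat G$ to $|\arg\sigma|<\pi/2+\vartheta$, with the bound $C/|\sigma|$ on smaller sectors. This proves the first assertion.

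For the second, take $\vartheta=\pi/3$. The inversion formula reads

$$G(\xi)=\frac1{2\pi i}\int e^{\sigma\xi}\hat G(\sigma)\,d\sigma,\qquad\xi>0,$$

where the contour consists of the two rays from $1$ in the directions $e^{\pm3\pi i/4}$. By hypothesis we may translate the contour so that its vertex is $-c'$. Then $\|G(\xi)\|\le Ce^{-c'\xi}$ for $\xi\ge1$. □

The third lemma is the key step. A solution that is holomorphic on $\mathcal R_\tau$ inherits locally the decay rate of its source, whatever happens in the rest of $\Omega$.

**Lemma 5.4.** *Let $B'\Subset B\subset\Omega$ be concentric balls. Let $q(s)=\sum_{k\ge0}q_ks^k$ with $\sum_k\|q_k\|_\infty\tau^k<\infty$, and let $\|h(s)\|_2\le Cs^{-1/2}$. Suppose that $w\in C([0,\tau);L^2(\Omega))$ is a weak solution of*

$$w'=Aw+qw+h,\qquad w(0)=0,\tag{5.3}$$

*and that it extends to a bounded holomorphic function $\mathcal R_\tau\to L^2(\Omega;\mathbb C)$. If $\|h(s)\|_{L^2(B)}=O(e^{-c/s})$ for some $c>0$, then $\|w(s)\|_{L^2(B')}=O(e^{-c'/s})$ for every $c'<c$.*

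*Proof.* *Step I. A wave equation.* Let $X$ be the Banach space of sequences $(V_k)_{k\ge0}$ in $L^2(\Omega;\mathbb C)$ with norm $\sup_k\tau^{-k}\|V_k\|_2$. The map $s\mapsto(s^kw(s))_k$ is bounded and holomorphic from $\mathcal R_\tau$ to $X$. For $r\in\mathbb R$ put

$$W_k(r)=\mathcal T[s^kw](r^2/4).$$

Then $W=(W_k):\mathbb R\to X$ is continuous and even. By Lemma 5.3, its restriction to $r>0$ extends holomorphically to $\operatorname{Re}r>0$. Differentiation gives

$$W_k'(r)=-\tfrac r2W_{k-1}(r),\qquad k\ge1.\tag{5.4}$$

The kernel $E(r,s)=s^{-1/2}e^{-r^2/(4s)}$ satisfies $\partial_sE=\partial_r^2E$. For $\chi\in C_c^\infty(\mathbb R)$, the function $\kappa(s)=\int E(r,s)\chi(r)\,dr$ is $C^1$ up to $s=0$, and $\kappa'(s)=\int E(r,s)\chi''(r)\,dr$. We test (5.3) with $\kappa(s)e_j$ on $(0,\tau/2)$ and integrate by parts. No term arises at $s=0$, because $w(0)=0$. We obtain

$$W_0''+AW_0=\Phi-\sum_{k\ge0}q_kW_k,\qquad\Phi(r)=E(r,\tau/2)\,w(\tau/2)-(\mathcal Th)(r^2/4).\tag{5.5}$$

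This holds for each Fourier coefficient in the sense of distributions on all of $\mathbb R$. The function $\Phi$ is locally integrable, since $\|\Phi(r)\|_2\le C(1+|\log|r||)$.

*Step II. Continuation across the imaginary axis.* Let $R>R'$ be the radii of $B$ and $B'$, and set $\varepsilon=(R-R')/c_A$. For real $r_0>0$, (5.4) and (5.5) show that $V(t)=W(r_0-t)$, $0\le t\le\varepsilon$, solves the linear Volterra system

$$\begin{aligned}V_0(t)&=\operatorname{Cos}(t)W_0(r_0)-\operatorname{Sin}(t)W_0'(r_0)+\int_0^t\operatorname{Sin}(t-\theta)\Big[\Phi(r_0-\theta)-\sum_kq_kV_k(\theta)\Big]d\theta,\\V_k(t)&=W_k(r_0)+\frac12\int_0^t(r_0-\theta)V_{k-1}(\theta)\,d\theta,\qquad k\ge1.\end{aligned}\tag{5.6}$$

Its kernel is bounded on $X$. It therefore has a unique solution in $C([0,\varepsilon];X)$, which is the limit of the Picard iterates.

Let $\tilde V(\cdot\,;r_0)$ solve (5.6) with $\Phi$ replaced by $1_B\Phi$. The difference $V-\tilde V$ solves the system with zero data and source $(1-1_B)\Phi$. By (2.5), all its Picard iterates vanish at time $t$ on the concentric ball of radius $R-c_At$. Hence

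$$1_{B'}W_0(r_0-\varepsilon)=1_{B'}\tilde V_0(\varepsilon;r_0)\qquad\forall r_0>0.\tag{5.7}$$

In the strip $|\operatorname{Im}r|<2\sqrt c$ we have $\operatorname{Re}(r^2/4)>-c$. The decay of $h$ on $B$ thus makes $1_B\Phi$ holomorphic in this strip. All data of the system for $\tilde V$ are therefore holomorphic in $r_0$ for $\operatorname{Re}r_0>0$, $|\operatorname{Im}r_0|<2\sqrt c$. So is $\tilde V$, because the Picard iterates converge locally uniformly in $r_0$.

By (5.7) and Step I, the restriction of $1_{B'}W_0$ to $(-\varepsilon,\infty)$ extends holomorphically to

$$U=\{\operatorname{Re}r>0\}\cup\{\operatorname{Re}r>-\varepsilon,\ |\operatorname{Im}r|<2\sqrt c\}.$$

*Step III. Reflection.* The extension is even on $(-\varepsilon,\varepsilon)$, hence on the rectangle $U\cap(-U)$. It thus defines an even holomorphic function on

$$U\cup(-U)=\mathbb C\setminus\{i\varrho:\varrho\in\mathbb R,\ |\varrho|\ge2\sqrt c\}.$$

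Such a function is a holomorphic function of $\sigma=r^2/4\in\mathbb C\setminus(-\infty,-c]$, and it extends $\mathcal T[1_{B'}w]$. Lemma 5.3 finishes the proof. □

*Proof of Theorem 5.1.* Let $x_0\in D$, and let $B_0$ be the ball from Lemma 5.2. Denote by $c_*$ the supremum of all $c$ such that $\|\eta(s)\|_{L^\infty(B)}=O(e^{-c/s})$ for every concentric ball $B\Subset B_0$. We know that $c_*>0$.

*Step I. $c_*=\infty$.* Set

$$w=\eta-y_T,\qquad q(s)=a_y(\cdot,T-s,0),\qquad h=Ay_T+a[s]-qw+mp.$$

Then $w$ solves (5.3). For small $\tau$, the conditions of Lemma 5.4 on $q$, on $\|h(s)\|_2$ and on the extension of $w$ follow from Assumption 2 and Theorems 3.1 and 4.1. In $D$ the functions $y_T$, $Ay_T$ and $mp$ vanish. Therefore $w=\eta$ there, and

$$|h|=|a(x,T-s,\eta)-a_y(x,T-s,0)\eta|\le C\eta^2\qquad\text{in }D\times(0,\tau).$$

Let $0<c<c_*$, and let $B''\Subset B'\Subset B\Subset B_0$ be concentric balls. Then $\|h(s)\|_{L^2(B)}=O(e^{-2c/s})$. Lemma 5.4 gives $\|\eta(s)\|_{L^2(B')}=O(e^{-c'/s})$ for every $c'<2c$.

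In $D\times(0,T)$, the state solves a homogeneous linear equation with the bounded potential $a(x,t,\bar y)/\bar y$. Estimate (2.6) with $\varrho=s$ yields, for small $s$,

$$\|\eta(s)\|_{L^\infty(B'')}\le Cs^{-n/2}\sup_{|\sigma-s|\le s^2}\|\eta(\sigma)\|_{L^2(B')}\le Cs^{-n/2}e^{-c'/s},$$

where we used $1/(s+s^2)\ge1/s-1$. Hence $c_*\ge2c$ for every $c<c_*$, and so $c_*=\infty$.

*Step II. $\eta$ vanishes near $x_0$.* Let $\xi(z)=z+z^{31/32}$. If $z_0>0$ is large and $\operatorname{Re}z\ge z_0$, then

$$\operatorname{Re}\xi(z)\ge\cos(31\pi/64)\,|z|^{31/32}>|\xi(z)|^{15/16},\qquad|\xi(z)|>2/\tau.$$

These inequalities imply $1/\xi(z)\in\mathcal R_\tau$. Fix a concentric ball $B\Subset B_0$. By Theorem 4.1,

$$f(z)=1_B\,\eta\big(1/\xi(z_0+z)\big)$$

is holomorphic and bounded, say by $M_0$, for $\operatorname{Re}z\ge0$.

For every $c>0$, the function $e^{cz}f(z)$ is bounded on the positive real axis by Step I. It is bounded by $M_0$ on the imaginary axis. The Phragmén–Lindelöf principle, applied first in the two quadrants and then in the half-plane, gives $\|f(z)\|_\infty\le M_0e^{-c\operatorname{Re}z}$. Letting $c\to\infty$, we find $f=0$.

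Thus $\eta(s)=0$ in $B$ for small $s$. By Theorem 4.1 this holds for all $s\in(0,T)$, and by continuity in $L^2(\Omega)$ also at the endpoints. Since $x_0\in D$ was arbitrary, $\bar y=0$ in $D\times[0,T]$.

This proves the inclusion $\subset$ in (1.2). The reverse inclusion follows from (1.1) and $a(x,t,0)=0$. The last assertion follows because $\operatorname{supp}y_0\subset\operatorname{supp}_x\bar y$. □

**Remark 5.5.** The theorem also covers control to trajectories. Let $\hat y$ be a bounded solution of the state equation with zero control, and prescribe $y_u(T)=\hat y(T)$. The solution $\hat y$ continues slightly past $T$. The fixed point argument of Theorem 4.1, with $m=0$ and without $\psi$, shows that it is analytic on $(0,T]$ with values in $L^\infty(\Omega)$. Hence $a(x,t,\hat y+y)-a(x,t,\hat y)$ and $L(x,t,\hat y+y)$ satisfy Assumption 2. Applying Theorem 5.1 to $\bar y-\hat y$ gives $\operatorname{supp}(y_0-\hat y(0))\subset\operatorname{supp}_x\bar u$.

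**Remark 5.6.** The other two functionals of [3] keep their sparsity under the terminal constraint. For $j_1$ or $j_2$, the Hahn–Banach argument in Theorem 3.1 again gives an adjoint state $\bar\varphi\in L^2(\Omega_T)$. For $t<T$, $\bar\varphi(t)$ is continuous on $\bar\Omega$ and vanishes on $\Gamma$; see ([13], Chap. III). By the subdifferential formulas (3.5) and (3.10) of [3], $\bar u(x,t)\ne0$ requires $|\bar\varphi(x,t)|>\mu$ for $j_1$, and $|\bar\varphi(x,t)|>\mu\|\bar u(t)\|_1/j_2(\bar u)$ for $j_2$. In both cases $\bar u(t)$ vanishes in a neighborhood of $\Gamma$ for a.a. $t$.

## 6. Consequences and examples

Throughout this section $y_T=0$.

### 6.1. Penalization of the terminal constraint

The loss of sparsity is already visible when the constraint is only penalized.

**Corollary 6.1.** *Let Assumptions 1–4 hold. For every $\rho>0$ there is $\varepsilon_0>0$ with the following property. If $0<\varepsilon<\varepsilon_0$ and $u_\varepsilon$ minimizes $J(u)+\frac1{2\varepsilon}\|y_u(T)\|_2^2$ over $L^2(\Omega_T)$, then every point of $\operatorname{supp}y_0$ is within distance $\rho$ of $\operatorname{supp}_xu_\varepsilon$.*

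*Proof.* Otherwise there are $\varepsilon_k\to0$ and $x\in\operatorname{supp}y_0$ such that $u_{\varepsilon_k}=0$ in $(B_{\rho/2}(x)\cap\Omega)\times(0,T)$. The penalized costs do not exceed the optimal value of (P). Hence the controls are bounded in $L^2(\Omega_T)$ and their final states tend to zero. By the proof of Theorem 3.3, a weak limit point is a global solution of (P) in $\mathcal U$. It vanishes near $x$, contrary to Theorem 5.1. □

### 6.2. The measure of the active set

We now pay directly for the size of the actuator:

$$(\mathrm P^0)\qquad\min_{u\in\mathcal U}\ J^0(u)=\int_{\Omega_T}L(x,t,y_u)+\frac\nu2\int_{\Omega_T}u^2+\mu\,|\Omega_u|.$$

**Theorem 6.2.** *Under Assumptions 1–3, every global solution $\bar u$ of $(\mathrm P^0)$ satisfies $\operatorname{supp}y_0\subset\operatorname{supp}_x\bar u$. If moreover $L\ge0$, $\operatorname{supp}y_0=\bar\Omega$ and $\mu$ is large enough, then $(\mathrm P^0)$ has no global solution whose active set agrees, up to a null set, with a closed set.*

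*Proof.* Let $r_*=\sqrt{2\mu/\nu}$. As in [22], we introduce the convex envelope

$$g(r)=\sqrt{2\mu\nu}\,r\quad(r\le r_*),\qquad g(r)=\tfrac\nu2r^2+\mu\quad(r\ge r_*),$$

and set $J^*(u)=\int_{\Omega_T}L(x,t,y_u)+\int_\Omega g(\|u(x)\|)\,dx$. Then $J^*\le J^0$, and $g$ satisfies (3.4) with $\sqrt{2\mu\nu}$ in place of $\mu$. We claim that

$$\inf_{\mathcal U}J^0=\inf_{\mathcal U}J^*.\tag{6.1}$$

Given (6.1), a solution of $(\mathrm P^0)$ also minimizes $J^*$, and the first assertion follows from Remark 3.2. If $L\ge0$, comparison with a fixed feasible control gives $\mu|\Omega_{\bar u}|\le\inf J^*\le C(1+\sqrt\mu)$. For large $\mu$, a closed active set would thus be a proper subset of $\bar\Omega$, which contradicts the first assertion. It remains to prove (6.1).

*Step I. Oscillating perturbations.* Let $v_k\rightharpoonup0$ in $L^2(\Omega_T)$, with $\|v_k(x)\|\le C$. By compactness, $Sv_k\to0$ in $C([0,T];L^2(\Omega))$. Extend $Sv_k$ by zero for $t<0$. For $h>0$, (2.1) and the Cauchy–Schwarz inequality in time give

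$$\|Sv_k(t)-e^{-hA}Sv_k(t-h)\|_\infty\le C\int_{\mathbb R^n}\Big(\int_0^h\sigma^{-n}e^{-2c|\xi|^2/\sigma}d\sigma\Big)^{1/2}d\xi\le C\sqrt h.$$

By (2.4), it follows that $Sv_k\to0$ uniformly. Suppose that $u$ has a bounded state. Truncating $a$ and using Gronwall's lemma, we see that $u+v_k$ has a bounded state for large $k$, and that $y_{u+v_k}\to y_u$ uniformly.

*Step II. Reaching zero early.* Let $u\in\mathcal U$, with state $y$. Let $\chi_h$ be piecewise linear, equal to $1$ for $t\le T-2h$ and to $0$ for $t\ge T-h$. Since $\partial_ty\in L^2(\Omega\times(T/2,T))$ and $y(T)=0$,

$$\|\chi_h'y\|_{L^2(\Omega_T)}^2\le2\|\partial_ty\|_{L^2(\Omega\times(T-2h,T))}^2\to0.$$

Thus the controls associated with $\chi_hy$ converge to $u$ in $L^2(\Omega_T)$, and their costs $J^*$ converge to $J^*(u)$. It therefore suffices to prove $\inf J^0\le J^*(u)$ when $u$ and $y$ vanish on $[T',T]$ for some $T'<T$.

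Put $\theta(x)=\min\{1,\|u(x)\|/r_*\}$. Choose sets $E_k$ with $\{\theta=1\}\subset E_k\subset\{\theta>0\}$ and $1_{E_k}\to\theta$ weakly-$*$, and set $u_k=1_{E_k}u/\theta$. Step I applies to $u_k-u$, so $y_{u_k}\to y$ uniformly. Moreover,

$$\frac\nu2\int_{\Omega_T}u_k^2+\mu|E_k|\ \to\ \int_{\{\theta>0\}}\Big(\frac{\nu\|u(x)\|^2}{2\theta}+\mu\theta\Big)dx=\int_\Omega g(\|u(x)\|)\,dx.$$

*Step III. Removing the error.* Let $0<\varepsilon<1$. For $l\ge0$ set

$$t_l=T-2^{-l}(T-T'),\qquad\rho_l=\varepsilon2^{-l},\qquad\delta_l=\varepsilon^24^{-l}.$$

Suppose that the state $y_l$ at time $t_l$ satisfies $\|y_l\|_\infty\le\delta_l$. This holds for $l=0$ if we use $u_k$ on $(0,T')$ with $k$ large. On $(t_l,t_{l+1})$, the function

$$\frac{t_{l+1}-t}{t_{l+1}-t_l}\,e^{-(t-t_l)A}y_l$$

is the state of a control $v_l$ with $|v_l|\le C2^l\delta_l$. By Step I there is a set $G_l$ with $|G_l|\le2\rho_l|\Omega|$ such that the state of $1_{G_l}v_l/\rho_l$ differs from this function by at most $\delta_{l+1}$. In particular $\|y_{l+1}\|_\infty\le\delta_{l+1}$, and the construction continues.

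The resulting control on $(T',T)$ is bounded by $C\varepsilon$ and is active on a set of measure at most $4\varepsilon|\Omega|$. Its state is bounded by $2\varepsilon^2$ and vanishes at $T$. Letting $k\to\infty$ and then $\varepsilon\to0$, we obtain $\inf J^0\le J^*(u)$. □

### 6.3. Initial states with small support

For the linear equation without running cost, the condition on $\operatorname{supp}y_0$ can be dropped.

**Corollary 6.3.** *Let $a=0$ and $L=0$, and let the $a_{ij}$ be Lipschitz. Then $\operatorname{supp}_x\bar u=\bar\Omega$ for every $y_0\ne0$.*

*Proof.* Here $p=P$. With $R(s)=\int_0^\infty e^{-\sigma A}\big(mp(s+\sigma)\big)d\sigma$ and $f=y_0+R(T)$, we have

$$\eta(s)=e^{-(T-s)A}f-R(s).$$

The first term is bounded and holomorphic for $\operatorname{Re}s<T$ and tends to zero as $s\to-\infty$. The second is holomorphic for $\operatorname{Re}s>0$ and bounded for $\operatorname{Re}s\ge T/2$.

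Suppose that $\bar u$ vanishes on a ball $D$. By Theorem 5.1, the two terms agree on $D$. Liouville's theorem gives $e^{-tA}f=0$ in $D$ for all $t>0$. Thus every eigenprojection of $f$ vanishes in $D$, and $f=0$ by unique continuation [9].

Now $R(0)=-\eta(0)=0$. Taking the scalar product with $p(\varepsilon)$ gives $\int_0^\infty\!\int_\Omega m\,p(\sigma)p(\sigma+\varepsilon)=0$. Letting $\varepsilon\to0$, we get $mp=0$, and therefore $y_0=f=0$. □

### 6.4. Sharpness

The corollary does not extend to general $L$, and analyticity in Theorem 5.1 cannot be weakened to smoothness.

**Proposition 6.4.** *Let $\Gamma$ be smooth, $A=-\Delta$, $a=0$ and $L=\frac12(y-y_d(x,t))^2$. Let $B\Subset\Omega$ be a ball, and let $\nu,\mu>0$.*

1. *There are $y_0$ and a bounded $y_d$, affine in $t$, such that $\operatorname{supp}_x\bar u=\operatorname{supp}y_0=\bar B$.*
2. *For $y_0=e_1>0$ there is $y_d\in C^\infty([0,T];L^\infty(\Omega))$ such that $\operatorname{supp}_x\bar u=\bar B$.*

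*Proof.* Let $B=B_R(x_0)$ and $b(x)=R^2-|x-x_0|^2$. Suppose that $\bar u=b_+^3v\in\mathcal U$, where $v$ is smooth and $\|v(x)\|>0$ on $\bar\Omega$. Choose $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$ and $\chi=1$ on $B$. Then $\bar\lambda=\chi v/\|v(x)\|$ belongs to $\partial j_3(\bar u)$. Define

$$\bar\varphi=-\nu\bar u-\mu\bar\lambda,\qquad y_d=\bar y+\partial_t\bar\varphi+\Delta\bar\varphi.$$

For every $u\in\mathcal U$, convexity and an integration by parts give

$$J(u)-J(\bar u)\ge\int_{\Omega_T}(\bar y-y_d)(y_u-\bar y)-\int_{\Omega_T}\bar\varphi\,(u-\bar u)=0.$$

Since $J$ is strictly convex, $\bar u$ is the unique solution of (P).

It remains to choose $v$. We have $\Delta b_+^5=b_+^3\kappa$ with $\kappa=80|x-x_0|^2-10nb$, and $b$ and $\kappa$ have no common zero. The function $\theta(t)b_+^5$ is the state of the control $b_+^3v_\theta$, where $v_\theta=\theta'b^2-\theta\kappa$. If $\theta$ and $\theta'$ are linearly independent, then $\|v_\theta(x)\|>0$ on $\bar\Omega$.

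For (1), take $\theta=T-t$, $v=v_\theta$ and $y_0=Tb_+^5$.

For (2), let $u_1\in C_c^\infty(B\times(0,T))$ steer $e_1$ to zero; such a control exists by [14]. Take $\theta=t(T-t)$ and $v=kv_\theta+u_1/b^3$ with $k$ large. □

Three questions remain open. First, under the pointwise bounds used in [3], the relation $\bar u=-m(x)\bar\varphi$ is composed with a projection, so the continuation in Section 4 is not available. Second, for $\nu=0$ the weight $m$ is a priori only a measure, and we have no estimate of it strong enough for the fixed point argument. Finally, for null controls with $\operatorname{supp}y_0=\bar\Omega$, Theorem 5.1 excludes inactive open sets. We do not know whether the inactive set can still have positive measure.
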